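\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}

\begin{document}

\title{A Short Proof of Ensemble Observability of Bloch Equations\\ with Unknown Population Density of Full Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuum of Bloch equations, with Larmor dispersion and a positive {\em rf} inhomogeneity parameter, is driven by a common control input. Its only output is the integral of an observation function~$\phi$ over the population. The initial profile and the population density are continuous and unknown. A theorem of X.~Chen says that if $\phi$ is a nonzero harmonic homogeneous polynomial of positive degree, then the outputs determine the density and the profile, the latter up to sign when the degree is even. To recover the whole profile, the density must have full support, an assumption that is implicit in the original proof. That proof rests on the representation theory of $\mathfrak{sl}(2,\mathbb{C})$. We give a short proof that uses only the commutators of three vector fields, the Stone--Weierstrass theorem, and the fact that $x\times\nabla\phi(x)$ is orthogonal to~$x$. It applies without change to every smooth nonconstant function $\phi$ on the sphere.
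\end{abstract}

\section{Introduction and Main result}\label{sec:intro}

An ensemble system is a family of control systems that differ in their parameters and receive the same input. A standard example is the ensemble of Bloch equations~\cite{bloch}. Li and Khaneja~\cite{LK05,LK09} showed that it is approximately controllable. They observed that iterated Lie brackets raise the parameters to higher and higher powers, so that polynomial approximation applies. We refer to~\cite{BCR} for a functional analytic treatment and to~\cite{LZ} for ensembles on other Lie groups.

The corresponding estimation problem asks what can be learned about the individual systems from measurements of the whole population. For linear systems, recovery of a state distribution from output distributions is studied in~\cite{ZWEA}. For nonlinear ensembles with a known population measure, Chen~\cite{structure} gave sufficient conditions for observability in terms of a structured family of observation functions. An algorithm that reconstructs the density of a spin ensemble with a known initial state is given in~\cite{BCSS}.

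The subject of this paper is Chen's theorem~\cite[Theorem~1.1]{chen}, in which the initial states and the density are both unknown. The only earlier proof we know of is the one in~\cite{chen}, and it has three stages. First, two variants of the Casimir element, together with Schur's lemma and the irreducibility of the spaces of spherical harmonics, turn equality of outputs into an identity at each parameter value. Next, a quadratic identity for spherical harmonics, derived from highest weight theory or from the addition theorem, recovers the density. Finally, a computation with explicit harmonic polynomials recovers the states.

We show that none of these tools is needed. The idea is to work with the tangent vector field $J(x)=x\times\nabla\phi(x)$ in place of the observation function~$\phi$. The brackets of Li and Khaneja, applied to~$\phi$, show that the outputs determine the product of the density and~$J$ along each individual trajectory. The maximal length of this product gives the density, and one inner product gives the state up to sign.

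\subsection{System model: Ensemble of Bloch equations}

Let $S^2\subset\R^3$ be the unit sphere, and let $\Sigma:=[a_1,b_1]\times[a_2,b_2]$, where $a_1<b_1$ and $0<a_2<b_2$. Consider the vector fields
\[
f_0(x):=(x_2,-x_1,0),\qquad f_1(x):=(x_3,0,-x_1),\qquad f_2(x):=(0,x_3,-x_2)
\]
on $S^2$. The system studied in~\cite{chen} is
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\dot x_\sigma(t)&=\sigma_1f_0(x_\sigma(t))+\sigma_2\sum_{i=1}^2u_i(t)f_i(x_\sigma(t)),\qquad \sigma=(\sigma_1,\sigma_2)\in\Sigma,\\
y(t)&=\int_\Sigma\phi(x_\sigma(t))\,d\mu .
\end{aligned}
\right.
\end{equation}
Here $u=(u_1,u_2)$ is the control input and $\phi:S^2\to\R$ is the observation function. The map $x_\Sigma(t):\sigma\mapsto x_\sigma(t)$ is the {\em profile} at time~$t$.

By a {\em pair} $(x_\Sigma(0),\mu)$ we always mean a continuous initial profile together with a measure $d\mu=\rho(\sigma)d\sigma$ whose density $\rho$ is continuous and nonnegative. The density of a second measure $\mu'$ is written~$\rho'$. We say that $\mu$ has {\em full support} if the set $\{\rho>0\}$ is dense in~$\Sigma$.

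\subsection{Problem formulation: Ensemble observability}

The following notions are taken from~\cite{chen}.

\begin{definition}
Two pairs are {\bf output equivalent} if they produce the same output $y$ on $[0,T]$ for every $T>0$ and every integrable input $u:[0,T]\to\R^2$. The equivalence class of $(x_\Sigma(0),\mu)$ is denoted by $O(x_\Sigma(0),\mu)$.
\end{definition}

\begin{definition}\label{def:obs}
System~\eqref{eq:system} is {\bf ensemble observable} at a pair $(x_\Sigma(0),\mu)$ if $O(x_\Sigma(0),\mu)$ contains no other pair. It is {\bf weakly ensemble observable} at that pair if $O(x_\Sigma(0),\mu)$ is finite and each of its other members $(x'_\Sigma(0),\mu')$ satisfies $\mu'=\mu$ and $x'_\sigma(0)\ne x_\sigma(0)$ for all $\sigma\in\Sigma$.
\end{definition}

\subsection{Main result}

Call $\phi$ {\em even} if $\phi(-x)=\phi(x)$ for all $x\in S^2$. Set $\epsilon:=-1$ if $\phi$ is even, and $\epsilon:=1$ otherwise.

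\begin{theorem}\label{thm:main}
Let $\phi:S^2\to\R$ be smooth and nonconstant.
\begin{enumerate}
\item[(1)] Two pairs $(x_\Sigma(0),\mu)$ and $(x'_\Sigma(0),\mu')$ are output equivalent if and only if $\mu'=\mu$ and
\[
x'_\sigma(0)\in\{x_\sigma(0),\,\epsilon x_\sigma(0)\}\quad\text{whenever }\rho(\sigma)>0 .
\]
\item[(2)] If $\mu$ has full support, then $O(x_\Sigma(0),\mu)=\{(x_\Sigma(0),\mu),\,(\epsilon x_\Sigma(0),\mu)\}$.
\end{enumerate}
\end{theorem}

Chen's theorem is the following special case.

\begin{corollary}\label{cor:chen}
Let $\phi$ be a nonzero harmonic homogeneous polynomial of degree $n\ge1$, and let $(x_\Sigma(0),\mu)$ be any pair in which $\mu$ has full support.
\begin{enumerate}
\item[(1)] For even $n$, system~\eqref{eq:system} is weakly ensemble observable at this pair, and
\[
O(x_\Sigma(0),\mu)=\{(x_\Sigma(0),\mu),\,(-x_\Sigma(0),\mu)\}.
\]
\item[(2)] For odd $n$, system~\eqref{eq:system} is ensemble observable at this pair.
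\end{enumerate}
\end{corollary}

\begin{remark}
The statement in~\cite{chen} does not mention the support, but the proof there uses it when $\rho$ is cancelled in Sec.~4.3. The assumption cannot be dropped. Without it, $\rho$ vanishes on a nonempty open subset of~$\Sigma$. The profile can then be changed continuously inside that subset with no effect on the output, so $O(x_\Sigma(0),\mu)$ is infinite. Thus Corollary~\ref{cor:chen} covers every pair for which the conclusion of~\cite[Theorem~1.1]{chen} is true, and item~(1) of Theorem~\ref{thm:main} describes the remaining equivalence classes.
\end{remark}

{\em Organization of the paper.} Sec.~\ref{sec:prelim} fixes notation. Sec.~\ref{sec:proof} contains the proof, and identifies the steps that come from earlier work. Sec.~\ref{sec:conclusion} concludes.

\section{Definitions and Notations}\label{sec:prelim}

\subsection{Vector fields and rotations}

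Each $f_i$ acts on smooth functions $F(\sigma,x)$ on $\Sigma\times S^2$ by differentiation in~$x$. It therefore commutes with multiplication by functions of~$\sigma$. With $[X,Y]:=XY-YX$, direct computation gives
\begin{equation}\label{eq:brackets}
[f_0,f_1]=f_2,\qquad [f_1,f_2]=f_0,\qquad [f_2,f_0]=f_1 .
\end{equation}
In terms of the cross product, the dynamics in~\eqref{eq:system} read
\begin{equation}\label{eq:omega}
\dot x_\sigma=\omega\times x_\sigma,\qquad \omega:=(-\sigma_2u_2,\ \sigma_2u_1,\ -\sigma_1).
\end{equation}
This equation is linear in the state, and its solution is continuous in $(\sigma,t)$.

For smooth $\phi$, let $\nabla\phi$ be its gradient on $S^2$, and define $J:S^2\to\R^3$ by
\begin{equation}\label{eq:J}
J(x):=x\times\nabla\phi(x)=(-f_2\phi,\ f_1\phi,\ -f_0\phi)(x).
\end{equation}
Then $\langle J(x),x\rangle=0$ and $\|J(x)\|=\|\nabla\phi(x)\|$.

\subsection{Algebra of functions}

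Let $\mathcal S$ be the algebra of real polynomials in $\sigma_1$ and $\sigma_2^2$. The Stone--Weierstrass theorem~\cite[Theorem~7.32]{rudin} states that an algebra of real continuous functions on a compact set is uniformly dense among all such functions if it contains the constants and separates points. Since $a_2>0$, it applies to $\mathcal S$ on~$\Sigma$. Consequently, for a continuous $h:\Sigma\to\R$,
\begin{equation}\label{eq:SW}
\int_\Sigma gh\,d\sigma=0\ \text{ for all } g\in\mathcal S\quad\Longrightarrow\quad h\equiv0,
\end{equation}
as one sees by letting $g$ tend uniformly to~$h$.

\section{Analysis and Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has two parts. Prop.~\ref{prop:local} passes from the population to an individual system, and Prop.~\ref{prop:rigid} deals with that individual system. They are combined in Sec.~\ref{ssec:final}.

\subsection{Analysis of output equivalent pairs}

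\begin{proposition}\label{prop:local}
Let $\phi$ be smooth, and let $(x_\Sigma(0),\mu)$ and $(x'_\Sigma(0),\mu')$ be output equivalent. Then
\begin{equation}\label{eq:local}
\rho(\sigma)J(Rx_\sigma(0))=\rho'(\sigma)J(Rx'_\sigma(0))\qquad\text{for all }\sigma\in\Sigma,\ R\in\SO .
\end{equation}
\end{proposition}

For the proof, we collect all observation functions that fail to distinguish the two pairs, and we allow them to depend on~$\sigma$. Precisely, let $W$ be the vector space of smooth $F:\Sigma\times S^2\to\R$ such that
\begin{equation}\label{eq:W}
\int_\Sigma F(\sigma,x_\sigma(t))\,d\mu=\int_\Sigma F(\sigma,x'_\sigma(t))\,d\mu'
\end{equation}
for every piecewise constant input and every $t\ge0$. By hypothesis, $\phi\in W$. Let $L$ be the set of linear operators on $C^\infty(\Sigma\times S^2)$ that map $W$ into itself. It is closed under linear combinations and commutators.

The first lemma is a one-step form of a classical argument in nonlinear observability~\cite{HK}, which was adapted to ensembles in~\cite{structure} and~\cite[Lemma~7]{chen}.

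\begin{lemma}\label{lem:gen}
The operators $\sigma_1f_0$, $\sigma_2f_1$, and $\sigma_2f_2$ belong to $L$.
\end{lemma}

\begin{proof}
Fix $F\in W$ and $c\in\R^2$, and put $X_c:=\sigma_1f_0+c_1\sigma_2f_1+c_2\sigma_2f_2$. Given a piecewise constant input and a time $t\ge 0$, replace the input by the constant $c$ after time~$t$, and differentiate~\eqref{eq:W} from the right at~$t$. We may differentiate under the integrals because $X_cF$ is bounded. The result is~\eqref{eq:W} with $X_cF$ in place of~$F$. Hence $X_c\in L$ for all~$c$. The three operators are $X_{(0,0)}$, $X_{(1,0)}-X_{(0,0)}$, and $X_{(0,1)}-X_{(0,0)}$.
\end{proof}

The second lemma is the bracket computation that Li and Khaneja~\cite{LK05,LK09} used for controllability.

\begin{lemma}\label{lem:poly}
For every $g\in\mathcal S$, the operators $g\sigma_2f_1$, $g\sigma_2f_2$, and $g\sigma_2^2f_0$ belong to $L$.
\end{lemma}

\begin{proof}
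By Lemma~\ref{lem:gen}, $L$ contains $\sigma_1f_0$ and $[\sigma_2f_1,\sigma_2f_2]=\sigma_2^2f_0$. For $m\in\{\sigma_1,\sigma_2^2\}$, the relations~\eqref{eq:brackets} give
\[
[mf_0,\,g\sigma_2f_1]=mg\sigma_2f_2,\qquad [mf_0,\,g\sigma_2f_2]=-mg\sigma_2f_1 .
\]
So the vector space of those $g\in\mathcal S$ for which both $g\sigma_2f_1$ and $g\sigma_2f_2$ lie in $L$ is closed under multiplication by $\sigma_1$ and by~$\sigma_2^2$. It contains~$1$, and hence equals~$\mathcal S$. Finally, $g\sigma_2^2f_0=[g\sigma_2f_1,\sigma_2f_2]$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:local}]
Fix a piecewise constant input and a time $t\ge0$. Apply the operators of Lemma~\ref{lem:poly} to $\phi\in W$. With $k_0:=2$ and $k_1=k_2:=1$, we get
\[
\int_\Sigma g(\sigma)\,\sigma_2^{k_i}\Big(\rho(\sigma)(f_i\phi)(x_\sigma(t))-\rho'(\sigma)(f_i\phi)(x'_\sigma(t))\Big)\,d\sigma=0
\]
for all $g\in\mathcal S$ and $i=0,1,2$. Since $\sigma_2>0$, it follows from~\eqref{eq:SW} and~\eqref{eq:J} that
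\begin{equation}\label{eq:traj}
\rho(\sigma)J(x_\sigma(t))=\rho'(\sigma)J(x'_\sigma(t))\qquad\text{for all }\sigma\in\Sigma .
\end{equation}

The input and the time were arbitrary, so we may now choose them to suit a given~$\sigma$. Suppose that $\sigma_1\ne0$ and that $R$ is a rotation about an axis not contained in the plane $x_3=0$. A suitable constant input makes the nonzero vector $\omega$ in~\eqref{eq:omega} parallel to that axis. As $t$ grows, the flow of~\eqref{eq:omega} runs through all rotations about the axis, so at some time it equals~$R$. At that time,~\eqref{eq:traj} is~\eqref{eq:local}. Such $(\sigma,R)$ are dense in $\Sigma\times\SO$, and~\eqref{eq:local} follows in general by continuity.
\end{proof}

\subsection{Density and state of an individual system}

The next proposition takes the place of both the quadratic identity~\cite[Prop.~4.2]{chen} and the separation lemma~\cite[Lemma~11]{chen}.

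\begin{proposition}\label{prop:rigid}
Let $\phi$ be smooth and nonconstant. Suppose that $r,r'\ge0$ and $x,x'\in S^2$ satisfy
\begin{equation}\label{eq:rigid}
rJ(Rx)=r'J(Rx')\qquad\text{for all }R\in\SO .
\end{equation}
Then $r=r'$. If $r>0$, then also $x'\in\{x,\epsilon x\}$.
\end{proposition}

\begin{proof}
Since $\phi$ is nonconstant, $J(z)\ne0$ for some $z\in S^2$. As $R$ varies, each of $Rx$ and $Rx'$ covers~$S^2$. Taking norms in~\eqref{eq:rigid} and maximizing over $R$ gives $r\max\|J\|=r'\max\|J\|$. Hence $r=r'$.

Now let $r>0$. Write $x'=\alpha x+\beta v$, where $v$ is a unit vector orthogonal to~$x$. Because $J(z)$ is orthogonal to~$z$, there is a rotation $R$ with $Rx=z$ and $Rv=J(z)/\|J(z)\|$. The inner product of~\eqref{eq:rigid} with $Rx'=\alpha z+\beta Rv$ is
\[
r\beta\,\|J(z)\|=r'\langle J(Rx'),Rx'\rangle=0 .
\]
Thus $\beta=0$, that is, $x'=\pm x$.

If $x'=-x$, then~\eqref{eq:rigid} says that $J(w)=J(-w)$ for all $w\in S^2$. The odd function $\psi(w):=\phi(w)-\phi(-w)$ then satisfies $w\times\nabla\psi(w)=J(w)-J(-w)=0$. So $\psi$ is constant, and therefore zero. Hence $\phi$ is even and $x'=\epsilon x$.
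\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) For output equivalent pairs, the stated conditions follow from Props.~\ref{prop:local} and~\ref{prop:rigid}, applied at each~$\sigma$. Conversely, assume these conditions. Since~\eqref{eq:omega} is linear, $x'_\sigma(t)\in\{x_\sigma(t),\epsilon x_\sigma(t)\}$ for every input and every~$t$, wherever $\rho(\sigma)>0$. As $\phi(\epsilon x)=\phi(x)$, the two outputs agree.

(2) Let $(x'_\Sigma(0),\mu')\in O(x_\Sigma(0),\mu)$. By item~(1), $\mu'=\mu$, and the continuous function $\sigma\mapsto\langle x_\sigma(0),x'_\sigma(0)\rangle$ takes values in $\{1,\epsilon\}$ on a dense set, hence on all of~$\Sigma$. As in~\cite{chen}, connectedness of $\Sigma$ forces it to be constant. So $x'_\Sigma(0)$ is $x_\Sigma(0)$ or $\epsilon x_\Sigma(0)$. The reverse inclusion follows from item~(1).
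\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chen}]
If $\phi$ were constant on $S^2$, then by the maximum principle it would equal $\phi(0)=0$ throughout the unit ball, contrary to $\phi\neq0$. So Theorem~\ref{thm:main} applies. Since $\phi(-x)=(-1)^n\phi(x)$, we have $\epsilon=(-1)^{n-1}$, and item~(2) of the theorem gives the stated equivalence classes. For even~$n$, the last requirement of Def.~\ref{def:obs} holds because $-x\ne x$ on~$S^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For continuous profiles and densities, any smooth nonconstant observation function determines the density of system~\eqref{eq:system}. It also determines the initial states wherever the density is positive, up to sign if the function is even. For densities of full support, this includes Chen's theorem. Two observations account for the brevity of the proof:
\begin{enumerate}
\item[(1)] Commutators already supply enough polynomial weights in~$\sigma$. One does not need operators that return $\phi$ to a multiple of itself, which was the role of the Casimir element.
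\item[(2)] The first derivatives of $\phi$ suffice. After the integral over $\Sigma$ has been removed, the input can be chosen for one system at a time, and the length and tangency of~$J$ separate the density from the state.
\end{enumerate}
Harmonicity was used only to check that $\phi$ is nonconstant on the sphere.

\end{document}
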